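\documentclass{article}
\usepackage[textheight=9in,textwidth=5.5in,top=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[sort,numbers,square]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Recentering Gradients for a Short Proof of Order-Dependent Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of a gradient method that visits the data sequentially depends on the order of the visits. Mohtashami, Stich and Jaggi (2022) captured this in a bound for smooth non-convex objectives that allows noisy gradients and biased subsets of the data. The usual route to such bounds, which they also take, is a drift lemma: one derives and solves a recursive inequality for the distance travelled within an epoch. We give a proof that needs no such recursion. Once the gradients are recentered at the start of the epoch, the descent inequality produces the squared length of every step with a favorable sign, and these terms pay for the distance travelled. What remains is Cauchy--Schwarz and completing a square. The proof takes about a page and gives the full theorem, including its stated constants, for a wider range of learning rates.
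\end{abstract}

\section{Introduction}

Training a model on $N$ examples amounts to solving
\begin{equation}
f^\star := \min_{\bx\in\R^d}\Big[f(\bx) := \frac1N\sum_{i=1}^N f_i(\bx)\Big]\,.
\end{equation}
This is commonly done in epochs, each of which takes one gradient step for every entry of a list of examples. \textbf{Random Reshuffling (RR)} uses a fresh random permutation as the list, and \textbf{incremental gradient descent (IG)} uses a fixed one. The main theorem of \citet{msj} covers both, as well as lists that omit or repeat examples and oracles whose noise grows with the gradient. The order enters their bound through the partial sums of the gradient errors along the list.

Their proof views an epoch as one inexact gradient step, whose error is governed by the \textbf{drift}, the distance between the inner iterates and the start of the epoch. The drift depends on the gradients used, and smoothness bounds these gradients in terms of the drift again. A separate lemma sets up this recursion, sums it over the epoch and solves it.

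In this work, we remove that lemma. From each gradient of an epoch we subtract its value at the starting point, and we add back the mean of these values. This \textbf{recentering} leaves the total update unchanged, but it brings each individual step close to the full gradient. We can then expand the descent inequality step by step, which gains the squared length of each recentered step. By Cauchy--Schwarz, the same squared lengths bound the drift up to the noise and the order error, so the two contributions cancel.

Our contributions are the following:
\begin{itemize}[leftmargin=12pt,nosep]
\item A self-contained proof of \cite[Theorem~1]{msj} whose only lemma is an elementary inequality between two vectors.
\item Obtaining, with no extra work, the constants $(8,12,32)$ in place of the stated $(8,16,32)$, and a learning rate condition with $\sqrt{1+M_\star}$ in place of $1+M_\star$, where $M_\star$ is the growth constant of the order error.
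\end{itemize}

\section{Related Works}

The combination of an epoch-level descent lemma with a drift lemma appears in the non-convex analyses of \citet{mkr} and \citet{nguyen}, and the proof in \cite{msj} adapts the former. Order-dependent bounds were found independently by \citet{lmd}. The later analyses of \citet{grab} and \citet{lll} treat permutations with exact gradients, and they also prove a drift lemma. \citet{sfl} allow noise of bounded variance under random orders. \citet{kdsj} reach learning rates of order $1/L$ through a restarted virtual sequence, whose distance to the true iterates is bounded in a separate lemma. They assume a uniform bound on the order error, with no growth term. The statement of \cite{msj} combines sample bias with growth terms in both the noise and the order error, and we know of no second proof of it. See \cite{survey} for a recent survey of the area.

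Both of our ingredients have precedents. The recentered gradient is the SVRG estimator of \citet{svrg}, used here only in the analysis. For convex problems, \citet{mkr} shift the minimizer by partial sums of its component gradients. Closest to our recentering, \citet{shadow} move this shift to the iterates and interpret the result as an inexact SVRG anchored at the minimizer. Our anchor is the start of the epoch. Cancelling gradient errors against squared step lengths is familiar from non-convex variance reduction and cyclic coordinate descent \cite{page,cswd}. What we add is that, together, the two devices make the drift recursion unnecessary for the plain, uncorrected method.

\section{Order-Dependent Convergence Bound}

\subsection{Setup}

Norms are Euclidean, $f^\star$ is finite, and all constants are non-negative.

\begin{assumption}[Smoothness]\label{ass:smooth}
For some $L>0$, every $f_i$ has an $L$-Lipschitz gradient.
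\end{assumption}

Then $\nabla f$ is $L$-Lipschitz too, and integrating it along a segment gives the descent inequality
\begin{equation}\label{eq:descent}
f(\bx)-f(\by)\ \ge\ \lin{\nabla f(\bx),\bx-\by}-\tfrac L2\norm{\bx-\by}^2\,.
\end{equation}

\subsection{Epoch-Based Gradient Descent}

Fix an initial point $\bx_1$ and let $F_0:=f(\bx_1)-f^\star$. Epoch $t$ starts at $\bx_t$ by choosing a sequence $r_t\in[N]^n$, which may be random and may depend on the past. It then performs the updates
\begin{equation}\label{eq:alg}
\bx_t^1=\bx_t,\qquad
\bx_t^{k+1}=\bx_t^k-\gamma\big(\nabla f_{r_{t,k}}(\bx_t^k)+\xi_t^k\big)\quad(k\in[n]),\qquad
\bx_{t+1}=\bx_t^{n+1}.
\end{equation}

\begin{assumption}[Oracle noise]\label{ass:noise}
Conditionally on everything that precedes it, including $r_t$, the noise $\xi_t^k$ has mean zero and $\norm{\xi_t^k}^2$ has mean at most $\zeta^2+P\norm{\nabla f(\bx_t^k)}^2$.
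\end{assumption}

\subsection{Measuring the Order}

Following \cite{msj}, the error of the first $k$ entries of a sequence $r$ is
\[
\phi_{r,k}(\bx):=\Big\lVert\sum_{i=1}^k\big(\nabla f_{r_i}(\bx)-\nabla f(\bx)\big)\Big\rVert\,,\qquad 0\le k\le n\,.
\]

\begin{assumption}[Sample bias]\label{ass:bias}
In every epoch, $\phi_{r_t,n}(\bx_t)\le\frac n2\norm{\nabla f(\bx_t)}$.
\end{assumption}

\begin{assumption}[Sequence heterogeneity]\label{ass:order}
For all $t\in[T]$ and $k\in[n]$,
\[
\E\,\phi_{r_t,k}^2(\bx_t)\le\sigma_\star^2+n^2M_\star\,\E\norm{\nabla f(\bx_t)}^2\,.
\]
\end{assumption}

\begin{remark}
Assumptions 1--4 of \cite{msj} imply ours with the same constants. There, the bias condition is imposed at every point, and the last condition has $k^2$ in place of $n^2$ and holds either surely or in expectation. We write $\bx_t$ for the start of epoch $t$, as do Section~4.2 and the proof in \cite{msj}. The pseudocode there calls this point $\bx_{t-1}$; see also Remark~\ref{rmk:last}.
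\end{remark}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:smooth}--\ref{ass:order} hold and let $0<\gamma\le\gamma_0:=\frac{1}{8L(n\sqrt{1+M_\star}+P)}$. Then the iterates \eqref{eq:alg} satisfy
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\norm{\nabla f(\bx_t)}^2\le\frac{8F_0}{nT\gamma}+12\gamma L\zeta^2+32\gamma^2L^2\sigma_\star^2\,.
\end{equation}
If $F_0>0$, a suitable $\gamma$ makes the right-hand side
\begin{equation}\label{eq:rate}
\cO\bigg(\frac{L(\sqrt{1+M_\star}+\frac Pn)F_0}{T}+\Big(\frac{\sigma_\star LF_0}{nT}\Big)^{2/3}+\zeta\sqrt{\frac{LF_0}{nT}}\bigg)\,.
\end{equation}
\end{theorem}

Theorem~1 of \cite{msj} asserts \eqref{eq:main} with $16$ in place of $12$ for $\gamma<\frac1{8L(n(1+M_\star)+P)}$, and \eqref{eq:rate} with $1+M_\star$ in place of its square root. It is therefore contained in Theorem~\ref{thm:main}. The expectation is implicit in their statement and is taken in their proof. Our complete proof is in Appendix~\ref{app:proof}.

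\subsection{Discussion}

\paragraph{The Argument for Exact Gradients and Permutations}
The cancellation is easiest to see when there is no noise and $r_t$ is a permutation. Drop the index $t$, and put $\bg=\nabla f(\bx)$ and $\bv_k=\nabla f_{r_k}(\bx^k)-\nabla f_{r_k}(\bx)+\bg$. Then $\bx-\bx^{n+1}=\gamma\sum_k\bv_k$, and
\[
\norm{\bv_k-\bg}^2\le L^2\norm{\bx-\bx^k}^2\le2\gamma^2L^2\Big(\phi_{r,k-1}^2(\bx)+n\sum_{i=1}^n\norm{\bv_i}^2\Big)\,.
\]
Substituting $2\lin{\bg,\bv_k}=\norm{\bg}^2+\norm{\bv_k}^2-\norm{\bv_k-\bg}^2$ in \eqref{eq:descent} shows that $\frac2\gamma[f(\bx)-f(\bx^{n+1})]$ is at least
\[
n\norm{\bg}^2+\big(1-\gamma Ln-2\gamma^2L^2n^2\big)\sum_{k=1}^n\norm{\bv_k}^2-2\gamma^2L^2\sum_{k=1}^n\phi_{r,k-1}^2(\bx)\,.
\]
For $\gamma\le\frac1{2Ln}$ we drop the middle term and sum over the epochs, which finishes this case. The general proof is the same, except that it reserves part of $\norm{\bg}^2$ to pay for the bias and the growth terms.

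\paragraph{Comparison with the Original Proof}
Appendix~A of \cite{msj} proves an epoch-level descent lemma and a recursive drift lemma, and then combines them. Our only estimate of distances is \eqref{eq:cs} below. It is Cauchy--Schwarz applied to the update rule, so it uses neither smoothness nor any condition on $\gamma$. It also handles the quadratic term of \eqref{eq:descent}, which has to be bounded in any case.

The new proof settles two further points. First, the original calculation ends with the constants $(12,12,48)$, which do not imply the stated ones. Second, it treats the sum of an epoch's gradients as orthogonal to the sum of its noises, although later gradients depend on earlier noise. For example, take $f_1(x)=x^2$, $f_2(x)=-x^2/2$, the order $(1,2)$ and the starting point $0$. The product of the two sums then has mean $\gamma\E|\xi^1|^2>0$ for any non-zero noise. Our proof does not use this orthogonality.

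\paragraph{Random Reshuffling and Incremental GD}
Let $n=N\ge2$, and suppose that $s^2(\bx):=\frac1n\sum_i\norm{\nabla f_i(\bx)-\nabla f(\bx)}^2\le\sigma^2+M\norm{\nabla f(\bx)}^2$. Every permutation has $\phi_{r,n}=0$ and, by Cauchy--Schwarz, $\phi_{r,k}^2\le n^2s^2$. A uniformly random one has $\E\phi_{r,k}^2=\frac{k(n-k)}{n-1}s^2$ \cite[Lemma~1]{mkr}. Hence Theorem~\ref{thm:main} applies with $(\sigma_\star^2,M_\star)=(n^2\sigma^2,M)$ for IG and with $(n\sigma^2,M/n)$ for RR.

\section{Future Work}

Like the original result, Theorem~\ref{thm:main} needs $\gamma=\cO(\frac1{Ln})$. Recentering over the shorter windows of \cite{kdsj} might give an equally short analysis for larger learning rates while keeping the noise and growth terms.

\section{Conclusion}

Recentering the gradients of an epoch lets the descent inequality pay for the drift directly. This reduces the order-dependent bound of \cite{msj}, in its full generality, to Cauchy--Schwarz and a completed square.

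\clearpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{lemma}\label{lem:square}
If $\norm{\bv-\bg}\le\frac12\norm{\bg}+D$ and $0\le H\le\norm{\bg}+D$, then
\[
8\lin{\bg,\bv}\ \ge\ \norm{\bg}^2+H^2+4\norm{\bv}^2-14D^2\,.
\]
\end{lemma}

\begin{proof}
With $G=\norm{\bg}$,
\begin{align*}
8\lin{\bg,\bv}-4\norm{\bv}^2=4G^2-4\norm{\bv-\bg}^2&\ge4G^2-(G+2D)^2\\
&=G^2+(G+D)^2+(G-3D)^2-14D^2\,.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The gradients grow at most linearly, so by induction all iterates are square integrable. Fix an epoch and drop the index $t$. Let $\bg:=\nabla f(\bx)$, $\bh:=\frac1n\sum_{i=1}^n\nabla f_{r_i}(\bx)$, and
\[
\bv_k:=\nabla f_{r_k}(\bx^k)-\nabla f_{r_k}(\bx)+\bh\,,\qquad
\bc_k:=\sum_{i<k}\big(\nabla f_{r_i}(\bx)-\bh\big)\,.
\]
Then $\bx-\bx^k=\gamma\sum_{i<k}\bv_i+\gamma\big(\bc_k+\sum_{i<k}\xi^i\big)$ for $k\le n+1$, and $\bc_{n+1}=0$. The vectors $\bg$ and $\bc_k$ are fixed before the first update. By Assumption~\ref{ass:noise}, the noises are therefore orthogonal in expectation to them and to each other. Cauchy--Schwarz now gives
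\begin{equation}\label{eq:cs}
\E\norm{\bx-\bx^k}^2\le2\gamma^2\big(W+\E\norm{\bc_k}^2\big)\,,\qquad
W:=\sum_{i=1}^n\E\big[n\norm{\bv_i}^2+\norm{\xi^i}^2\big]\,.
\end{equation}

Assumption~\ref{ass:bias} says that $\norm{\bh-\bg}\le\frac12\norm{\bg}$. So, by smoothness, Lemma~\ref{lem:square} applies to $\bv_k$ with $D=L\norm{\bx-\bx^k}$ and $H=H_k:=\max\{\norm{\bg},\norm{\nabla f(\bx^k)}\}$. We use \eqref{eq:descent}, and then the lemma and \eqref{eq:cs}, to get
\begin{align*}
\Delta:=\frac8\gamma\,\E\big[f(\bx)-f(\bx^{n+1})\big]
&\ge\sum_{k=1}^n8\,\E\lin{\bg,\bv_k}-\frac{4L}\gamma\,\E\norm{\bx-\bx^{n+1}}^2\\
&\ge\sum_{k=1}^n\E\big[\norm{\bg}^2+H_k^2+4\norm{\bv_k}^2-28\gamma^2L^2\norm{\bc_k}^2\big]-\lambda W,
\end{align*}
where $\lambda:=\gamma L(8+28\gamma Ln)\le12\gamma L$.

It remains to insert the assumptions. Write $a:=\gamma Ln\sqrt{1+M_\star}$ and $p:=\gamma LP$, so that $a+p\le\frac18$. Assumption~\ref{ass:noise} gives $\E\norm{\xi^k}^2\le\zeta^2+P\,\E H_k^2$. Also $\norm{\bc_k}\le\phi_{r,k-1}(\bx)+\frac n2\norm{\bg}$, so $(\alpha+\beta)^2\le\frac87\alpha^2+8\beta^2$ and Assumption~\ref{ass:order} give
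\[
28\,\E\norm{\bc_k}^2\le32\,\E\phi_{r,k-1}^2(\bx)+56n^2\,\E\norm{\bg}^2\le32\sigma_\star^2+56n^2(1+M_\star)\,\E H_k^2\,.
\]
Therefore
\[
\Delta\ge\sum_{k=1}^n\E\Big[\norm{\bg}^2-\lambda\zeta^2-32\gamma^2L^2\sigma_\star^2+(4-\lambda n)\norm{\bv_k}^2+(1-\lambda P-56a^2)H_k^2\Big]\,.
\]
The last two terms are non-negative, because $\lambda n\le12a<4$ and
\[
\lambda P+56a^2\le8p+56a(p+a)\le8p+7a\le1\,.
\]
Dropping them and dividing by $n$ leaves
\begin{equation}\label{eq:epoch}
\E\norm{\nabla f(\bx_t)}^2\le\frac8{\gamma n}\,\E\big[f(\bx_t)-f(\bx_{t+1})\big]+12\gamma L\zeta^2+32\gamma^2L^2\sigma_\star^2\,.
\end{equation}
Averaging over $t$ and using $f(\bx_{T+1})\ge f^\star$ proves \eqref{eq:main}.

For \eqref{eq:rate}, make the standard choice $\gamma=\min\big\{\gamma_0,\,(\frac{F_0}{nTL^2\sigma_\star^2})^{1/3},\,(\frac{F_0}{nTL\zeta^2})^{1/2}\big\}$, omitting any entry whose denominator is zero. Since $1/\gamma$ is at most the sum of the reciprocals of the entries, the right-hand side of \eqref{eq:main} is at most
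\[
\frac{64L(\sqrt{1+M_\star}+\frac Pn)F_0}{T}+40\Big(\frac{\sigma_\star LF_0}{nT}\Big)^{2/3}+20\,\zeta\sqrt{\frac{LF_0}{nT}}\,.\qedhere
\]
\end{proof}

\begin{remark}\label{rmk:last}
Taking $\by=\bx-\nabla f(\bx)/L$ in \eqref{eq:descent} gives $\norm{\nabla f(\bx)}^2\le2L(f(\bx)-f^\star)\le\frac8{\gamma n}(f(\bx)-f^\star)$. Adding this at $\bx=\bx_{T+1}$ to the sum of \eqref{eq:epoch} shows that the sum in \eqref{eq:main} may be extended to $t=T+1$. The bound thus also holds for the average over the end points of the epochs.
\end{remark}

\end{document}
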